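# Approximate Clustering Without Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feder and Greene approximate the optimal size of $k$ clusters within a factor of 2 in $O(n\log k)$ time, where size means the diameter or the radius in an $L_q$ metric. We ask whether the factor 2 depends on these measures. If size is the scale of the smallest enclosing copy of a convex body that is not centrally symmetric, their argument gives only $d+1$ in $d$ dimensions.

We show that symmetry is unnecessary when the dimension is fixed. For every fixed convex polytope a factor of 2 can be achieved in polynomial time. For every fixed convex body and fixed $\varepsilon>0$, a factor of $2+\varepsilon$ can be achieved in $O(n\log k)$ time. For simplices with $d\ge2$ no smaller factor is possible unless P=NP, and the running time is optimal for algebraic decision trees. The method needs only a monotone measure that is subadditive on intersecting sets and within a constant factor of the diameter. For any such measure it reduces arbitrary $k$ to constant $k$, at the cost of a factor of 2. An extension gives a factor of $2+\varepsilon$ for covering points in fixed-dimensional Euclidean space by $k$ short closed tours without depots.

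## 1. Introduction

The right measure of a cluster depends on its use. It may be the radius of a service area, the scale of a window of prescribed shape, the perimeter of a bounding box, or the length of a patrol route. Feder and Greene [FG88] treat two measures, pairwise and central, and a single algorithm comes within a factor of 2 for both. This paper looks for the property that is responsible for that factor.

Let $S$ be a set of $n$ points in $\mathbf R^d$, and let $2\le k<n$. A *$k$-clustering* is a partition of $S$ into at most $k$ nonempty *clusters*. Given a measure $\delta$ on finite point sets, the *size* of a clustering is the largest value of $\delta$ on one of its clusters. We write $D^*$ for the least size of a $k$-clustering. The number $k$ is part of the input, while $d$ and $\delta$ are fixed unless we say otherwise.

We assume that $\delta$ is nonnegative, vanishes exactly on single points, and satisfies

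(a) $\delta(T)\le\delta(T')$ if $T\subseteq T'$;

(b) $\delta(T\cup T')\le\delta(T)+\delta(T')$ if $T\cap T'\ne\emptyset$.

Such measures are the *diversities* of Bryant and Tupper [BT12]. Distances and diameters below are in $L_\infty$ unless they are called Euclidean. We call $\delta$ *bounded* if, after scaling $\delta$, there is an integer $c$ such that
$$\operatorname{diam}T\le\delta(T)\le c\operatorname{diam}T\qquad\text{for all }T.$$
We call it *Lipschitz* if, in addition, $\delta(T')\le\delta(T)+cr$ whenever each point of $T'$ is within distance $r$ of a point of $T$.

The main example is central clustering with a convex body $K$, where $\delta_K(T)$ is the least $\lambda$ such that a translate of $\lambda K$ contains $T$. Other examples are the diameter in any norm, the sum of the side lengths of the bounding box, and the perimeter of the convex hull in the plane. All of these are Lipschitz diversities (see [BHMT23]). Indeed, they are monotone, homogeneous, translation invariant and subadditive under Minkowski sums. Property (b) then follows from $T\cup T'\subseteq T+T'-p$ for $p\in T\cap T'$, and the Lipschitz property from $T'\subseteq T+r[-1,1]^d$. The length of a shortest closed tour through $T$ is a diversity that is not bounded.

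The farthest point algorithm of González [Go85], on which [FG88] is based, sees only pairs of points. When run in the norm with unit ball $K-K$, it produces clusters that lie in translates of $D^*(K-K)$. If $K$ is centrally symmetric, then $K-K$ is a translate of $2K$. In general it fits only in a translate of $(d+1)K$.

A loss of this order is inherent in a lower bound that consists of $k+1$ mutually distant points. If $K$ is a simplex, any two vertices of $-K$ have size 1, but all of them together have size $d$. Clustering with general $K$ has been studied by branch and bound [BR09] and through core-sets [BK13]. We know of no earlier polynomial time guarantee, for arbitrary $k$, that is independent of the dimension.

We show that every bounded diversity admits a factor of 2, given a subroutine that solves instances with a constant number of clusters (Theorem 4). For a polytope $K$ this gives a polynomial time algorithm. For Lipschitz diversities it suffices to evaluate $\delta$ on sets of constant cardinality, and we obtain a factor of $2+\varepsilon$ in $O(n\log k)$ time (Theorem 5). This covers every convex body. For simplices with $d\geq 2$, any factor below 2 is NP-hard (Theorem 1). The dimension has to be fixed: if $d$ and $K$ are part of the input, every constant factor is NP-hard (Theorem 3).

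The algorithm first uses local search to find clusters of size at most $D^*$, although there may be slightly too many of them. We prove that wherever there are too many, a cluster can be distributed among its neighbors at the price of doubling their size. Such opportunities always outnumber the excess.

Several ingredients are familiar. Local search with bounded swaps is analyzed in [MR10] and [CH12], and the shifted grids come from [HM85] and [FG88]. Panigrahy and Vishwanathan [PV98] use a larger radius to pay for surplus centers in the asymmetric $k$-center problem. The new step is the use of Hall's theorem to locate the surplus and to remove it with a single application of (b).

The method extends to tour length, where the problem is known as *min–max cycle cover*. Constant factors are known for general metrics, such as the factor 5 of Yu and Liu [YL16], but we know of no published factor below 4, even in the plane. The approximation scheme of Monroe and Mount [MM21] is for constant $k$ and a common depot. We obtain $2+\varepsilon$ for arbitrary $k$ in Euclidean space of fixed dimension (Theorem 6), and show that 1.6 is NP-hard (Theorem 2).

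Section 2 contains the hardness results. Section 3 proves two lemmas that compare a clustering with an optimal one. Section 4 gives the algorithm with factor 2, and Section 5 gives its fast version. Section 6 treats tours. Section 7 shows that symmetry does matter for the suppliers problem.

## 2. NP-hardness of Approximation

For $v\in\mathbf Z^2$ let $\Delta(v)=\{v,\ v+(1,0),\ v+(0,1)\}$. We adapt the reduction of [FG88] to these sets. It starts from vertex cover in planar graphs of degree at most 3, which is NP-hard [GJ77]. Recall that replacing an edge by a path of $2m+1$ edges increases the minimum size of a vertex cover by exactly $m$.

**Lemma 1** *It is NP-hard to decide whether a finite set $S\subset\mathbf Z^2$ can be covered by $k$ sets $\Delta(v)$.*

PROOF. Call two points *adjacent* if they lie in a common $\Delta(v)$, that is, if they differ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,-1)$.

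Draw the graph $G$ with horizontal and vertical segments on a grid of polynomial size [Va81]. Magnify the drawing, and reroute the edges near each vertex so that none leaves it downward. Insert a rectangular detour in each edge, so that each edge has a bend whose arms point up and right. Then magnify by another factor of 10.

Represent each edge by the sequence of lattice points along it, with three changes.

1. At an endpoint $v$, the sequence ends at $v$, $v+(1,0)$ or $v+(0,1)$, according to whether the edge leaves $v$ to the left, to the right or upward.
2. At each bend whose arms point up and right, or down and left, delete the corner point.
3. If the sequence now has an even number of points, take one bend $b$ with arms up and right, and replace $b+(1,0)$ and $b+(0,1)$ by $b+(1,1)$.

Let $S$ be the union of the sequences. Each has an odd number of points. Two points of $S$ are adjacent exactly when they are consecutive in a sequence or are ends at the same vertex.

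The adjacency graph is therefore the line graph of a triangle-free graph $G'$, obtained from $G$ by replacing edges with odd paths. Its cliques correspond to sets of edges at one vertex of $G'$, and each clique lies in some $\Delta(v)$. So $S$ can be covered by $k$ sets $\Delta(v)$ if and only if $G'$ has a vertex cover of size at most $k$. □

**Theorem 1** *If $K$ is a simplex in $d\ge2$ dimensions, approximating $D^*$ under $\delta_K$ within any factor $\alpha<2$ is NP-hard.*

PROOF. After an affine map, $K=\{x: x_i\ge0,\ \sum x_i\le1\}$. The best translation for a set $T$ is its coordinatewise minimum, so
$$\delta_K(T)=\max_{x\in T}\sum_i x_i-\sum_i\min_{x\in T}x_i. \tag{1}$$
Place the set of Lemma 1 in the first two coordinates. On its subsets (1) is an integer, and it is at most 1 exactly when $T$ lies in some $\Delta(v)$. Thus $D^*\le1$ if the cover exists, and $D^*\ge2$ otherwise. □

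**Theorem 2** *For Euclidean tour length in $d\ge2$ dimensions, approximating $D^*$ within a factor of $1.6$ is NP-hard.*

PROOF. Modify a grid drawing of $G$ by fixed local patterns, so that the edges are smooth curves that leave each vertex along rays $120^\circ$ apart. Magnify by a large constant. Truncate the curves so that their ends at each vertex are corners of an equilateral triangle of side $0.333$. On each curve place an odd number of points, including both ends, with spacing between $0.498$ and $0.499$.

The points again represent the edges of a graph $G'$ obtained by replacing edges with odd paths. The edges at any one vertex of $G'$ have a tour of length less than 1.

Among pairs that share no vertex of $G'$, the closest consist of the end of one curve and the second point of another. Their Euclidean distance is at least
$$\left(0.333^2+0.498^2+\sqrt3\cdot0.333\cdot0.498\right)^{1/2}>0.803.$$
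These inequalities leave room to round the coordinates. Hence every cluster of size at most 1.6 consists of edges at one vertex. So $D^*\le1$ if $G'$ has a vertex cover of size $k$, and $D^*>1.6$ otherwise. □

The next reduction follows the one of Chekuri and Khanna for vector scheduling [CK04].

**Theorem 3** *If $d$ and a polytope $K$ are part of the input, approximating $D^*$ under $\delta_K$ within any constant factor $\alpha$ is NP-hard, even when $K$ is a product of simplices.*

PROOF. Let $G$ have $N$ vertices, and put $b=\lfloor\alpha\rfloor+2$. Introduce a coordinate $(C,v)$ for each $b$-clique $C$ and each $v\in C$. Represent the vertex $u$ by the point with entries $-1$ in the coordinates $(C,u)$ and 0 elsewhere. Let $K$ be the product of one standard $b$-dimensional simplex for each $C$.

The measure for a product is the maximum of the measures for its factors. By (1), a vertex set $T$ has measure $|T\cap C|$ or $|T\cap C|-1$ in the factor $C$. So $D^*\le1$ if $G$ is $k$-colorable, while no cluster of size at most $\alpha$ contains a $b$-clique.

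By trying every $k$, an $\alpha$-approximation algorithm would thus divide $G$ into at most $\chi(G)$ parts without $b$-cliques. In an $m$-vertex graph without $b$-cliques, the usual proof of Ramsey's theorem finds an independent set of size $\Omega(m^{1/(b-1)})$ in polynomial time. Each part can therefore be colored with $O(N^{1-1/(b-1)})$ colors. But approximating $\chi(G)$ within $N^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$ [Zu07]. □

## 3. Lower Bounds on the Number of Clusters

In this section $\delta$ is any diversity with $\operatorname{diam}T\le\delta(T)$. Let $\mathbf A$ and $\mathbf O$ be two clusterings of $S$, both of size at most $D$, where $D>0$. In the applications $\mathbf A$ is computed and $\mathbf O$ is optimal.

For a family $\mathbf Y\subseteq\mathbf A$, let $N(\mathbf Y)$ be the set of clusters of $\mathbf O$ that share a point with a member of $\mathbf Y$. We write $N(x)$ for $N(\{x\})$. The *excess* of $\mathbf Y$ is
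$$\mathit{excess}(\mathbf Y)=|\mathbf Y|-|N(\mathbf Y)|.$$

For $|\mathbf Y|\ge2$, let $\mathit{cost}(\mathbf Y)$ be the least size of a partition of $\bigcup\mathbf Y$ into $|\mathbf Y|-1$ clusters. To *merge* $\mathbf Y$ is to replace it by such a partition. Smaller families have infinite cost. By (a), if fewer than $|\mathbf Y|$ sets of measure at most $D'$ cover $\bigcup\mathbf Y$, then $\mathit{cost}(\mathbf Y)\le D'$.

Each cluster of $\mathbf A$ is given an *anchor*, which is a point within distance $D$ of all its points. If two clusters meet the same member of $\mathbf O$, their anchors are within $3D$ of each other. A family is *$r$-local* if its anchors lie in an axis-parallel cube of side $rD$.

The first lemma finds a family that accounts for the whole excess of $\mathbf A$, and whose members can be absorbed by their neighbors. Minimal sets of maximum excess are a standard tool of matching theory [LP86]. The family $\mathbf Z$ in the statement will be empty until Section 6.

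**Lemma 2** *For every $\mathbf Z\subseteq\mathbf A$ there is a family $\mathbf X$, with $\mathbf Z\subseteq\mathbf X\subseteq\mathbf A$ and $\mathit{excess}(\mathbf X)\ge|\mathbf A|-|\mathbf O|$, that has the following property. Each $x\in\mathbf X$ with $N(x)\cap N(\mathbf Z)=\emptyset$ belongs to a family $\mathbf Y_x\subseteq\mathbf X-\mathbf Z$ of cost at most $2D$, whose anchors are all within $3D$ of the anchor of $x$.*

PROOF. Among the families that contain $\mathbf Z$, consider those of maximum excess, and let $\mathbf X$ be one that is minimal under inclusion. Then $\mathit{excess}(\mathbf X)\ge\mathit{excess}(\mathbf A)=|\mathbf A|-|\mathbf O|$.

Fix $x$ as in the statement and a nonempty $\mathbf Q\subseteq N(x)$. Let $\mathbf Y$ consist of the members of $\mathbf X$ that meet some member of $\mathbf Q$. Then $x\in\mathbf Y$ and $\mathbf Y\cap\mathbf Z=\emptyset$, so $\mathbf X-\mathbf Y$ is a proper subfamily of $\mathbf X$ that contains $\mathbf Z$. Since $N(\mathbf X-\mathbf Y)\subseteq N(\mathbf X)-\mathbf Q$, minimality gives
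$$\mathit{excess}(\mathbf X)>\mathit{excess}(\mathbf X-\mathbf Y)\ge\mathit{excess}(\mathbf X)-|\mathbf Y|+|\mathbf Q|.$$
Hence $|\mathbf Y-\{x\}|\ge|\mathbf Q|$. By Hall's theorem we can assign to the clusters $o\in N(x)$ distinct clusters $f(o)\in\mathbf X-\mathbf Z-\{x\}$ such that $f(o)$ meets $o$.

Let $\mathbf Y_x$ consist of $x$ and the clusters $f(o)$. The members of $N(x)$ cover $x$, so the $|\mathbf Y_x|-1$ sets $o\cup f(o)$ cover $\bigcup\mathbf Y_x$. By (b), each of these sets has measure at most $2D$. The bound on the anchors holds because $x$ and $f(o)$ both meet $o$. □

The second lemma says that a family with no excess locally has little excess in total.

**Lemma 3** *Let $\mathbf X\subseteq\mathbf A$, and let $l\ge2$ be an integer. Suppose that, for every half-open axis-parallel cube of side at most $3lD$, the members of $\mathbf X$ anchored in the cube form a family of excess at most $0$. Then $\mathit{excess}(\mathbf X)\le d|\mathbf X|/l$.*

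PROOF. Divide space into half-open cubical cells of side $3D$, indexed by $\mathbf Z^d$. For $0\le i<l$, consider discarding the cells that have some index congruent to $i$ modulo $l$. Each anchor is discarded for at most $d$ values of $i$. So for some $i$ we lose at most $d|\mathbf X|/l$ members of $\mathbf X$.

The remaining cells form cubes of side $3(l-1)D$. Let $\mathbf X_1,\mathbf X_2,\ldots$ be the subfamilies of $\mathbf X$ anchored in these cubes. Anchors in different cubes are more than $3D$ apart, so the sets $N(\mathbf X_j)$ are disjoint. Therefore
$$|N(\mathbf X)|\ge\sum_j|N(\mathbf X_j)|\ge\sum_j|\mathbf X_j|\ge(1-d/l)|\mathbf X|.\qquad\square$$

## 4. Approximating the Cluster Size

Let $\delta$ be bounded with constant $c$, and define
$$t=(8c)^d,\qquad l=dt^2,\qquad s=\bigl(c(3l+2)\bigr)^d+1.$$
The anchor of a cluster will be any one of its points.

The algorithm has two phases. The first resembles complete linkage, except that it may repartition up to $s$ clusters in one step.

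**First Merging Phase**

> $\mathbf A_n\leftarrow$ the partition of $S$ into single points;
> **for** $j=n,n-1,\ldots,k+1$ **do**
> &emsp;obtain $\mathbf A_{j-1}$ from $\mathbf A_j$ by merging a cheapest family of at most $s$ clusters;
> **endloop**.

We do not know at which step the costs first exceed $D^*$, so the second phase is run from every $\mathbf A_j$. It uses much smaller families, and it never merges a cluster that it has created.

**Second Merging Phase**

> **for** $j=k,\ldots,n$ **do**
> &emsp;start from $\mathbf A_j$, with all its clusters marked *fresh*;
> &emsp;**repeat** $j-k$ times
> &emsp;&emsp;**if** fewer than two clusters are fresh **then** abandon this $j$;
> &emsp;&emsp;merge a cheapest family of at most $t$ fresh clusters, leaving the new clusters unmarked;
> **endloop**;
> output the best $k$-clustering obtained.

The next lemma shows that the second phase does not run out of cheap merges too early.

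**Lemma 4** *Let $D\ge D^*$ with $D>0$. Let $\mathbf A$ be a clustering of size at most $D$ in which no $3l$-local family of at most $s$ clusters has cost at most $D$. Then:*

*(i) every $6$-local family has at most $t$ members;*

*(ii) if a family $\mathbf U\subseteq\mathbf A$ with $|\mathbf U|\le tm$ contains a member of every $6$-local family of cost at most $2D$, then $|\mathbf A|-m\le k$.*

PROOF. Let $r\le3l$ be a positive integer. The points of an $r$-local family lie in a cube of side $(r+2)D$. This cube splits into $(c(r+2))^d$ cubes of side $D/c$, and the points in each of these have measure at most $D$. An $r$-local family with $(c(r+2))^d+1\le s$ members would therefore have cost at most $D$, contrary to the hypothesis. So every $r$-local family has at most $(c(r+2))^d$ members. Taking $r=6$ proves (i).

Taking $r=3l$ shows that every $3l$-local family $\mathbf Y$ has fewer than $s$ members, and hence has cost greater than $D$. Let $\mathbf O$ be an optimal $k$-clustering. Since $N(\mathbf Y)$ covers $\bigcup\mathbf Y$, we must have $|N(\mathbf Y)|\ge|\mathbf Y|$.

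Take $\mathbf X$ from Lemma 2 with $\mathbf Z=\emptyset$. By Lemma 3,
$$|\mathbf A|-k\le\mathit{excess}(\mathbf X)\le d|\mathbf X|/l=|\mathbf X|/t^2.$$

For each $x\in\mathbf X$, the family $\mathbf Y_x$ is 6-local and has cost at most $2D$, so it contains a member of $\mathbf U$. The anchor of $x$ is within $3D$ of the anchor of that member. By (i), at most $t$ clusters are anchored within $3D$ of a given point. Thus $|\mathbf X|\le t|\mathbf U|\le t^2m$, and (ii) follows. □

**Theorem 4** *For every bounded diversity in fixed dimension, the two phases find a $k$-clustering of size at most $2D^*$. They use polynomial time and polynomially many calls to a subroutine that optimally partitions a subset of $S$ into a given number $j<s$ of clusters.*

PROOF. There are $O(n^2)$ merges, and each is chosen among $O(n^s)$ families. This gives the running time.

Put $D=D^*$. Let $j$ be the smallest index such that all merges leading from $\mathbf A_n$ to $\mathbf A_j$ cost at most $D$. Then $\mathbf A_j$ has size at most $D$, and we are done if $j=k$. Otherwise the next merge costs more than $D$, so $\mathbf A_j$ satisfies the hypothesis of Lemma 4.

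Consider the second phase for this $j$. Suppose that its first $m<j-k$ merges cost at most $2D$, and that the next one costs more or is impossible. Let $\mathbf U$ consist of the clusters of $\mathbf A_j$ merged so far, so that $|\mathbf U|\le tm$.

By Lemma 4(i), a 6-local family of cost at most $2D$ has at most $t$ members. Such a family cannot be entirely fresh, so it contains a member of $\mathbf U$. Lemma 4(ii) gives $j-m\le k$, a contradiction. Hence all $j-k$ merges take place, and each costs at most $2D$. □

**Corollary** *For every fixed rational convex polytope $K$, clustering under $\delta_K$ can be approximated within a factor of $2$ in polynomial time. In fixed dimension the same holds for the sum of the side lengths of the bounding box.*

PROOF. Let $u_1,\ldots,u_f$ be the outer normals of the facets of $K$, or of a box. Then $\delta(T)$ depends only on the $f$ numbers $\max_{x\in T}u_i\cdot x$, and it is computed from them by a linear program. Each cluster can thus be enlarged, without changing its measure, to one of at most $n^f$ subsets of $S$. The subroutine tries all $j$-tuples of these subsets that cover its input. □

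## 5. Implementation in $O(n\log k)$ Time

For a Lipschitz measure we can first thin $S$ to $O(k)$ points of bounded density, much as in [AP02]. Every merge then involves a constant number of points. The constants in this section depend on $d$, $c$ and $\varepsilon$.

**Theorem 5** *Let $\delta$ be a Lipschitz diversity in fixed dimension, whose value on a set of constant cardinality can be compared with a given number in constant time. For fixed $\varepsilon>0$, a $k$-clustering of size at most $(2+\varepsilon)D^*$ can be found in $O(n\log k)$ time. The same conclusion holds for $\delta_K$, for every fixed convex body $K$.*

PROOF. The algorithm of [FG88, Theorem 4] finds, in $O(n\log k)$ time, a $k$-clustering whose largest $L_\infty$ diameter $P$ is at most twice the least possible. Since $\delta$ is bounded, $P/2\le D^*\le cP$. Put $g=\lceil c/\varepsilon\rceil$ and $\rho=P/g$.

Split the bounding box of each of these clusters into $g^d$ boxes of side at most $\rho$, and keep one point of the cluster from each box that contains any. This takes $O(n)$ time and leaves $O(k)$ points.

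Next sort the remaining points along each axis. Cover their coordinates by intervals $[y,y+\rho]$, each of which starts at the first coordinate not yet covered. Keep one point in each nonempty product of intervals, and call the resulting set $S'$. Every point of $S$ now has a representative in $S'$ within distance $2\rho$.

Two points at distance $O(P)$ lie in intervals whose ranks differ by $O(1)$. So each point of $S'$ has $O(1)$ others within distance $O(P)$. All these neighbors can be listed in $O(k\log k)$ time, by binary search among the sorted vectors of ranks.

Consider the $O(1)$ values $D=(1+\varepsilon)^iP/2$, for $i=0,1,\ldots$, up to the first one that exceeds $cP$. For each of them, run the following form of the two phases on $S'$.

1. Start with single points, and put all clusters in a queue. Repeatedly remove a cluster from the queue. If it still exists and lies in a $3l$-local family of at most $s$ clusters with cost at most $D$, replace the family by one fewer clusters of measure at most $D$, and add these to the queue.

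2. Mark all clusters fresh, and scan them once. If the current cluster lies in a 6-local family of fresh clusters with cost at most $2D$, replace the family by one fewer unmarked clusters of measure at most $2D$.

Each cluster has $O(1)$ points, so each test takes constant time. There are fewer than $|S'|$ replacements, so both steps take $O(k)$ time.

After step 1 no family of the kind it seeks remains, because such a family would have been available when its last member left the queue. Likewise, after step 2 no fresh 6-local family has cost at most $2D$. The optimum for $S'$ is at most $D^*$. So when $D\ge D^*$, Lemma 4 shows that at most $k$ clusters remain.

Take the smallest $D$ for which at most $k$ clusters remain. Then $D\le(1+\varepsilon)D^*$. Put each point of $S$ in the cluster of its representative. The resulting size is at most
$$2D+2c\rho\le(2+6\varepsilon)D^*,$$
and we rescale $\varepsilon$.

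For a general convex body $K$, first replace $K$ by a fixed rational polytope whose measure is within a factor $1+\varepsilon$ of $\delta_K$. □

This running time is optimal in the algebraic decision tree model. A constant factor for a bounded $\delta$ gives a constant factor for the $L_\infty$ diameter, and the diameters of the clusters can be computed in $O(n)$ time. This solves the approximate clustering decision problem, which needs $\Omega(n\log k)$ time by [FG88, Theorem 3].

## 6. Approximating Tour Length

Now let $\delta(T)$ be the Euclidean length of a shortest closed tour through $T$. Then $\operatorname{diam}T\le\delta(T)/2$, so Section 3 applies. Lemma 4 does not apply, because a small cube may need arbitrarily many tours. We first show how to handle instances of bounded diameter. Throughout, $0<\varepsilon<1$.

We use two results of Arora [Ar98] for fixed $d$. The first is that a shortest tour can be approximated within any fixed factor above 1 in polynomial time.

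The second is his structure theorem, in the form in which it is proved. Fix $\gamma>0$, take a tour through points of a grid with $O(n)$ lines in each direction, and take a randomly shifted dissection of the grid. The tour can be deformed, still visiting its points, so that it crosses the boundary of each cell $O(1)$ times, and only at $(\log n)^{O(1)}$ prescribed portals. The expected increase in its length is at most a fraction $\gamma$.

**Lemma 5** *Fix $d$, $R$ and $\varepsilon$. Given $L>0$ and a point set $T$ of diameter at most $RL$, let $\theta$ be the least number of tours of length at most $L$ that cover $T$. In polynomial time we can cover $T$ by at most $\theta$ tours of length at most $(1+\varepsilon)L$.*

PROOF. Scale so that $L=1$. We give one method that succeeds when $\theta$ exceeds a constant $j_0$, and another that succeeds when $\theta\le j_0$. Both use only tours of length at most $1+\varepsilon$. We run both and keep the cover with the fewest tours.

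*Many tours.* Let $h$ be an even integer and put $\eta=(1+\varepsilon/2)/h$. Take $h$ so large that
$$(1+\varepsilon/2)(1+\eta)\le1+\varepsilon\qquad\text{and}\qquad\beta=\frac{(1+\eta)(1+2\eta^2)}{1+\varepsilon/2}<1.$$
Divide a cube of side $R$ containing $T$ into $M=O(1)$ cells of Euclidean diameter at most $\eta^2$.

Choose a point of $T$ on each of the $\theta$ optimal tours. Two tours whose chosen points share a cell can be spliced at an extra cost of at most $2\eta^2$. This leaves at most $M$ tours, which can be spliced at a total cost of $O(1)$. Hence $\delta(T)\le(1+2\eta^2)\theta+O(1)$.

Compute a polygonal tour with vertex set $T$ and length $W\le(1+\eta)\delta(T)$. Cut it into $\lceil W/\eta\rceil$ arcs of length at most $\eta$, allowing cuts inside edges. The *type* of an arc is the ordered pair of cells that contain its ends.

Any $h$ arcs of one type can be traversed alternately forward and backward, joined by $h$ links of length at most $\eta^2$. This gives a closed curve of length at most $h\eta(1+\eta)\le1+\varepsilon$. Divide the arcs of each type into groups of $h$, repeating an arc to fill the last group. The number of curves is at most
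$$\lceil W/\eta\rceil/h+M^2\le\beta\theta+O(1),$$
which is at most $\theta$ once $\theta$ exceeds a constant $j_0$.

*Few tours.* For each $j\le j_0$ we run Arora's dynamic program on $j$ tours at once, as Monroe and Mount do for tours with a depot [MM21]. Move each point by Euclidean distance at most $\varepsilon/(8n)$ to a grid with $O(n)$ lines in each direction. This changes the length of any tour by at most $\varepsilon/4$.

Suppose $j=\theta$, and apply the structure theorem to the $j$ optimal tours with $\gamma=\varepsilon/(8j)$. For some shift their total increase is at most $\varepsilon/4$. We try all shifts.

The dissection has $E=O(n^d)$ leaves. Round the length of each tour within each leaf up to a multiple of $\varepsilon/(4E)$. A state of a cell records, for each of the $j$ tours, its rounded length within the cell and its pattern of portals. The patterns include a tour that misses the cell and a tour that is closed inside it. In a leaf that contains a point, at least one tour must visit the point.

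Since $j$ is constant and lengths above 2 can be ignored, there are polynomially many states. The feasible states of a cell are computed from those of its children. At the root we find $j$ tours of length at most $1+3\varepsilon/4$. Moving the points back adds at most $\varepsilon/4$. □

Where many tours crowd together, we can now save by joining them in pairs. Elsewhere the argument of Section 4 applies.

**Theorem 6** *For fixed $d$ and $\varepsilon>0$, and with $k$ part of the input, min–max cycle cover without depots in $d$-dimensional Euclidean space can be approximated within a factor of $2+\varepsilon$ in polynomial time.*

PROOF. With $P$ as in Section 5, we have $P/2\le D^*\le\sqrt d\,nP$. By trying $O(\log n)$ values and keeping the best $k$-clustering found, we may assume that we know $L$ with $D^*\le L\le(1+\varepsilon)D^*$. Put $D=(1+\varepsilon)L$.

The anchor of a cluster is now its lexicographically first point, rounded to the nearest point of a grid with spacing $\varepsilon D/(2\sqrt d)$. Rounding moves a point by Euclidean distance at most $\varepsilon D/4$. So this is a valid anchor for a cluster of measure at most $D$, and two such clusters with the same anchor have a union of measure at most $(2+\varepsilon)D$. Let the constant $t\ge4$ bound the number of grid points in a cube of side $6D$, and put $l=dt^2$.

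The first phase starts with single points. Call a family *full* if it contains every cluster that shares an anchor with one of its members. Apply Lemma 5, with length $L$, to the union of each full $3l$-local family. Whenever this returns fewer clusters than the family has, replace the family and start over. There are $O(n)$ such families at any time, and fewer than $n$ replacements.

Let $\mathbf A$ be the result, and let $\mathbf O$ be an optimal $k$-clustering. Both have size at most $D$. Every full $3l$-local family $\mathbf Y$ has $|N(\mathbf Y)|\ge|\mathbf Y|$, since otherwise Lemma 5 would have improved it.

For the second phase, let $\mathbf Z$ consist of the clusters that share their anchor with another cluster. At each anchor, join these clusters in pairs. This saves $m_1\ge|\mathbf Z|/3$ clusters.

Next mark the clusters outside $\mathbf Z$ fresh. While there is a 6-local family of fresh clusters on whose union Lemma 5, with length $2D$, returns fewer clusters, replace the family by these clusters, unmarked. Suppose this happens $m_2$ times, and let $\mathbf U$ consist of the clusters replaced. Clusters outside $\mathbf Z$ have distinct anchors, so $|\mathbf U|\le tm_2$.

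The final clustering has at most $|\mathbf A|-m_1-m_2$ clusters. Its size is at most $2(1+\varepsilon)D\le2(1+\varepsilon)^3D^*$.

It remains to show that $|\mathbf A|-k\le m_1+m_2$. Take $\mathbf X\supseteq\mathbf Z$ from Lemma 2. Because $\mathbf X$ contains $\mathbf Z$, its members anchored in any given cube form a full family. Lemma 3 therefore gives $|\mathbf A|-k\le|\mathbf X|/t^2$.

Let $x\in\mathbf X-\mathbf Z$. If $N(x)$ meets $N(\mathbf Z)$, the anchor of $x$ is within $3D$ of the anchor of a member of $\mathbf Z$. Otherwise $\mathbf Y_x$ is a 6-local family outside $\mathbf Z$ with cost at most $2D$. It cannot have remained entirely fresh, so the anchor of $x$ is within $3D$ of the anchor of a member of $\mathbf U$. Consequently
$$|\mathbf X|\le|\mathbf Z|+t\bigl(|\mathbf Z|+|\mathbf U|\bigr)\le3(t+1)m_1+t^2m_2\le t^2(m_1+m_2).$$
This proves the bound on the number of clusters, and rescaling $\varepsilon$ completes the proof. □

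## 7. Extensions to Suppliers

In the suppliers problem we must choose $k$ centers from a given set of suppliers, so as to serve a given set of customers. Let $K$ have its centroid at the origin. The cost of serving a customer $x$ from a supplier $q$ is the least $\lambda$ with $x-q\in\lambda K$, and we minimize the largest cost.

For norms a factor of 3 can be achieved [HS86], [FG88]. Theorem 4 might suggest that this factor also survives the loss of symmetry, but it does not.

**Theorem 7** *If $K$ has its centroid at the origin and the service costs are given, the suppliers problem can be approximated within a factor of $d+2$ in polynomial time. If $K$ is a simplex and $d\ge2$, every smaller factor is NP-hard.*

PROOF. The upper bound is the algorithm of [HS86]. Guess the optimal cost $D$ among the given costs. Choose a maximal set of customers no two of which can be served by one supplier at cost at most $D$. There are at most $k$ of them. For each, open a supplier that serves it at cost at most $D$.

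Every customer $x$ shares a supplier $q'$, at cost at most $D$, with some chosen customer $y$. Let $q$ be the supplier opened for $y$. By the classical inclusion $-K\subseteq dK$,
$$x-q=(x-q')+(q'-y)+(y-q)\in(1+d+1)DK.$$

For the lower bound, let $K$ be the standard simplex translated by $-w$, where $w$ is its centroid. Take the set $S$ of Lemma 1 as the customers. Put a supplier at $v+w$ for each $v$ such that $\Delta(v)$ meets $S$.

Let $z_0,\ldots,z_d$ be the barycentric coordinates of $x-v$ with respect to the standard simplex. They are integers with sum 1. We have $x-v-w\in\lambda K$ exactly when
$$z_i-\frac1{d+1}\ge-\frac{\lambda}{d+1}\qquad\text{for all }i.$$
So the cost of serving $x$ from $v+w$ is $1-(d+1)\min_i z_i$. This equals 1 if $x\in\Delta(v)$. Otherwise some $z_i$ is negative, and the cost is at least $d+2$. The result now follows from Lemma 1. □

## 8. Conclusion

In fixed dimension the factor 2 in approximate clustering needs no symmetry. For measures comparable to the diameter it follows from monotonicity and subadditivity on intersecting sets, once instances with constant $k$ can be solved. For simplices with $d\ge2$, and assuming P≠NP, the best polynomial time factor is exactly 2 when centers are free, and exactly $d+2$ when they must be chosen among suppliers.

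Three questions remain. Our constants grow very quickly with $d$, so the algorithms are not practical as stated, and it would be useful to know how small $s$ can be. We do not know whether a factor of exactly 2 can be reached in $O(n\log k)$ time for every polytope. Finally, the best factor for tours lies between 1.6 and 2, and we have not determined it.
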